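# A Kraft Inequality and a Coding Theorem for Adaptation Among Least-Squares Regressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Gaussian regression with known variance $\sigma^2$, Leung and Barron showed that a mixture of $M$ least-squares fits has risk at most $4\sigma^2\log M$ above that of the best fit. We ask how far this remainder can be reduced for the most favorable classes of models. Call a class of distinct linear subspaces *free* if one estimator has risk at most $d_m\sigma^2$ throughout each model $m$, where $d_m$ is its dimension. We prove that every free class obeys the Kraft inequality $\sum_m e^{-d_m/2}\le 1$, and that the exponent $1/2$ is sharp. For each $R<1/2$, any sufficiently large dimensions with $\sum_m e^{-Rd_m}\le1$ are realized by a free class, with an estimator that pays only an additional constant multiple of the squared bias when the mean lies outside the models. The largest free class of $d$-dimensional models therefore has $e^{d/2-o(d)}$ members, while mutually orthogonal models allow at most $e^{0.154d}$ for large $d$. For models of a common large dimension, we also find the exact first-order tradeoff among their number, the worst risk on their union, and the signal-to-noise ratio at which they can be identified.**

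***Index Terms*—Kraft inequality, minimum mean-square error, model adaptation, oracle inequalities, resolvability, Stein estimation, superposition codes.**

## I. Introduction

An oracle inequality bounds what is lost by not knowing which regression model to use. For least-squares fits in $M$ linear models, the bound of Leung and Barron [1] is $4\sigma^2\log M$, whatever the models may be. Minimax lower bounds show that this order is needed for certain classes. They leave open how small the loss can be for other classes of the same size.

Two comments in [1] lead to that question. One is that a combined estimator may outperform every one of its components. The other is that risk assessment could guide the design of the model class itself. Since least squares is inadmissible in three or more dimensions, shrinkage produces a saving that might pay the whole cost of finding the model.

We determine how much model uncertainty this saving can cover when the mean lies in one of the models. The answer, in high dimension, is half a nat per parameter. The classes that attain it are layered, so that a weak signal reveals a coarse approximation to its model and a stronger signal reveals a finer one.

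### A. Overview

We observe $Y=\mu+Z$ in $\mathbb R^n$, where $Z\sim N(0,\sigma^2I)$ and $\sigma^2$ is known. A *class* $\mathcal M$ is a set of $M<\infty$ distinct linear subspaces. Model $m$ has dimension $d_m$ and orthogonal projection $P_m$, and we write $\mu^m=P_m\mu$. The risk of an estimator $\hat\mu$ is $r(\mu)=\mathbb E\|\hat\mu-\mu\|^2$. Logarithms are natural. The mixture of [1] satisfies

$$r(\mu)\le\min_m\{\|\mu-\mu^m\|^2+d_m\sigma^2+4\sigma^2C_m\}\tag{1}$$

for any complexities with $\sum_m e^{-C_m}\le1$, such as $C_m=\log M$.

Say that a class *admits the risk ratio* $\kappa$ if some estimator satisfies

$$r(\mu)\le\kappa\, d_m\sigma^2\qquad\text{for all }m\in\mathcal M\text{ and all }\mu\in m.\tag{2}$$

No restriction is placed on the form of the estimator. The minimax risk on a single known model is $d_m\sigma^2$, so we take $\kappa\ge1$. The class is *free* if it admits the ratio 1. Any version of (1) without the complexity term requires a free class.

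We show that every free class satisfies

$$\sum_{m\in\mathcal M}e^{-d_m/2}\le1.\tag{3}$$

Thus the complexity term can be dropped only if half the dimension is already a valid code length.

Conversely, fix $0<R<1/2$. Any sufficiently large dimensions with $\sum_m e^{-Rd_m}\le1$ belong to a class, in a suitable $\mathbb R^n$, for which an explicit estimator satisfies

$$r(\mu)\le\min_m\{K\|\mu-\mu^m\|^2+d_m\sigma^2\}\qquad\text{for all }\mu\in\mathbb R^n.\tag{4}$$

The constant $K$ depends only on $R$. We do not show that it can be taken equal to one. For nearly $e^{d/2}$ models of dimension $d$, the bound (1) on the models is nearly $3d\sigma^2$, whereas (4) is $d\sigma^2$.

When $\kappa>1$, a class can hold arbitrarily many near copies of one model, so we also ask that the models be distinguishable. A class is *identifiable at level $S$ with error $\delta$* if some rule recovers $m$ from $Y$ with error probability at most $\delta$, when $m$ is uniform and $\mu\sim N(0,S\sigma^2P_m)$. For $1\le\kappa\le S$, put

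$$\Gamma(\kappa,S)=\frac12\Big[\kappa\log\frac{eS}{\kappa}-\log(1+S)\Big].\tag{5}$$

Consider classes of $d$-dimensional models that admit the ratio $\kappa$ and are identifiable at level $S$ with error tending to zero as $d\to\infty$. We show that the supremum of their limiting rates $(\log M)/d$ is exactly $\Gamma(\kappa,S)$. As $S$ grows, $\Gamma(1,S)$ increases to $1/2$.

### B. Background

Inequality (1) was extended to affine estimators by Dalalyan and Salmon [2], and versions holding with high probability are in Dai *et al.* [3] and Bellec [4]. A lower bound of order $\sigma^2\log M$ holds for a particular class of rank-one projections [4, Prop. 2.1]. The remainder can be smaller for structured classes. For ordered smoothers, which include nested models, it was reduced by Chernousova *et al.* [5] and then to $O(\sigma^2)$ by Bellec and Yang [6]. Our lower bounds apply to every class meeting their hypotheses, and our constructions match their constants.

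George [7] combined Stein estimators that shrink toward several subspaces while keeping the risk below $n\sigma^2$. Condition (2) instead compares the risk with the dimension of the subspace containing the mean.

The closest work in method is that of Bustin and Shamai [8]. They maximize the rate of a power-constrained Gaussian channel code subject to bounds on its mean-square error at lower signal-to-noise ratios. Their converse uses the identity of Guo, Shamai, and Verdú [9], and superposition codes [10] attain it. We follow that plan. Here, however, a message is a whole subspace, its coefficients are unknown and unbounded, and the risk bound must hold at every point. Our use of sections and successive decoding draws on the sparse superposition codes of Joseph and Barron [11].

## II. Converse Bounds

From here on, $\sigma^2=1$.

### A. Entropy as an Area Between Risk Curves

Draw a model $U$ from a distribution $\pi$ on $\mathcal M$. Given $U=m$, draw $X\sim N(0,\Sigma_m)$, where $\Sigma_m$ has range $m$. Set $\mu=\sqrt sX$ and $Y_s=\mu+Z$. Let $\bar r(s)$ be the Bayes risk for estimating $\mu$ from $Y_s$. If $U$ were also revealed, the Bayes risk would be

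$$\bar r_0(s)=\sum_m\pi_m\operatorname{tr}\big[s\Sigma_m(I+s\Sigma_m)^{-1}\big].$$

*Lemma 1:* For each $S>0$,

$$I(U;Y_S)=\int_0^S\frac{\bar r(s)-\bar r_0(s)}{2s}\,ds.\tag{6}$$

As $S\to\infty$, this quantity tends to the entropy $H(\pi)$.

*Proof:* By [9], for any $X$ with finite second moment, the derivative of $I(X;Y_s)$ in $s$ is $\frac12\mathbb E\|X-\mathbb E[X|Y_s]\|^2$. Apply this with and without conditioning on $U$. Since $I(U;Y_s)=I(X;Y_s)-I(X;Y_s|U)$, we obtain (6).

Given $U=m$, the vector $X$ almost surely avoids every model that does not contain $m$. Hence $U$ is the smallest model containing $X$, and $I(U;X)=H(\pi)$. Now $Y_S/\sqrt S\to X$ almost surely, and mutual information is lower semicontinuous under weak convergence. Together with $I(U;Y_S)\le H(\pi)$, this gives the limit. □

### B. A Kraft Inequality for Dimensions

*Theorem 2:* Let $\mathcal M$ be a free class in $\mathbb R^n$.

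(a) For every subspace $v$ of $\mathbb R^n$,

$$\sum_{m\supseteq v}\exp\Big(-\frac{d_m-\dim v}{2}\Big)\le1.\tag{7}$$

(b) The size of the class satisfies $\log M\le n/(2e)$.

The choice $v=\{0\}$ gives (3). More generally, (7) says that parameters shared by several models contribute nothing toward the cost of choosing among them. Taking $v\in\mathcal M$ shows that no member of a free class contains another, much as no word of a prefix code begins another.

*Proof of Theorem 2:* For (a), we may assume that some model contains $v$. Let $\pi$ be supported on those models, and put $k=\sum_m\pi_m(d_m-\dim v)$. Take $\Sigma_m=P_m+\lambda P_v$ with $\lambda>0$.

Mutual information is at most the average divergence of the conditional laws from any fixed law. Using $N(0,I+(1+\lambda)P_v)$ as that law gives

$$I(U;Y_1)\le\frac k2(1-\log2).$$

Because the class is free, $\bar r(s)\le\sum_m\pi_md_m$. Therefore

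$$\bar r(s)-\bar r_0(s)\le\frac{k}{1+s}+\frac{\dim v}{1+s(1+\lambda)}.$$

Integrate over $s\ge1$ in Lemma 1 and let $\lambda\to\infty$. We obtain

$$H(\pi)\le\frac k2(1-\log2)+\frac k2\log2=\frac k2.$$

When $\pi_m$ is proportional to the summand in (7), $H(\pi)-k/2$ is the logarithm of the sum. This proves (a).

For (b), assume $M\ge2$, and take $\pi$ uniform and $\Sigma_m=P_m$. The average dimension $\bar d$ is less than $n$. Put $S=n/(n-\bar d)$, so that $\mathbb E\|Y_S\|^2=n+S\bar d=nS$. The Gaussian maximum-entropy bound gives

$$I(U;Y_S)\le\frac n2\log S-\frac{\bar d}2\log(1+S).$$

The integral over $s\ge S$ in Lemma 1 is at most $(\bar d/2)\log(1+1/S)$. Adding the two bounds,

$$\log M\le\frac{n-\bar d}{2}\log S=\frac n2\,\frac{\log S}{S}\le\frac n{2e}.\qquad\square$$

### C. Positive Remainders

*Theorem 3:* Suppose that a class of $d$-dimensional models admits the ratio $\kappa\ge1$ and is identifiable at level $S\ge1$ with error $\delta$. Then

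$$(1-\delta)\log M-\log2\le\frac d2+\frac{(\kappa-1)d}{2}\log S.\tag{8}$$

If $S\ge\kappa$, the right side may be replaced by $d\,\Gamma(\kappa,S)$.

*Proof:* Take $\pi$ uniform and $\Sigma_m=P_m$. By Fano's inequality, the left side of (8) is at most $I(U;Y_S)$. The zero estimator and the estimator in (2) show that $\bar r(s)\le d\min\{s,\kappa\}$, while $\bar r_0(s)=ds/(1+s)$. For $S\ge\kappa$,

$$\int_0^S\Big[\min\{s,\kappa\}-\frac s{1+s}\Big]\frac{ds}{2s}=\Gamma(\kappa,S),\tag{9}$$

so (6) proves the last claim. For any $S\ge1$, use $\bar r(s)\le ds$ below $s=1$ and $\bar r(s)\le\kappa d$ above it. This bounds $I(U;Y_S)$ by $\frac d2[1+\kappa\log S-\log(1+S)]$, which implies (8). □

Above the rate $1/2$, a remainder proportional to $d$ is thus unavoidable for every class of separated models.

*Corollary 4:* Fix $R>1/2$ and $0<\theta\le1$. Suppose that a class has at least $e^{Rd}$ models of dimension $d$, and that all principal angles between distinct models have sine at least $\theta$. Then every estimator satisfies

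$$\max_m\sup_{\mu\in m}r(\mu)\ge d+\frac{2R-1-o(1)}{2R+2+\log(8/\theta^2)}\,d\qquad\text{as }d\to\infty.$$

*Proof:* Retain $\lceil e^{Rd}\rceil$ models and put $S=8e^{2R+2}/\theta^2$. If $m$ and $m'$ have principal angles $\phi_1,\dots,\phi_d$, the nonzero eigenvalues of $(P_m+P_{m'})/2$ are $(1\pm\cos\phi_i)/2$. The Bhattacharyya coefficient of $N(0,I+SP_m)$ and $N(0,I+SP_{m'})$ is therefore

$$\prod_{i=1}^d\Big(1+\frac{S^2\sin^2\phi_i}{4(1+S)}\Big)^{-1/2}\le\Big(\frac{S\theta^2}8\Big)^{-d/2}=e^{-(R+1)d}.$$

By the union bound, maximum likelihood identifies the model with error at most $e^{-d}$. Now apply (8). □

## III. Superposition Classes

The next theorem shows that the constants $1/2$ and $\Gamma(\kappa,S)$ cannot be improved.

*Theorem 5:* Let $1\le\kappa\le S<\infty$ and $0<R<\Gamma(\kappa,S)$. There are an integer $p$ and positive constants $K,c_0,d_0$, depending only on $\kappa,S,R$, with the following property. For each $d\ge d_0$, there are a class of at least $e^{Rd}$ models of dimension $d$ in $\mathbb R^{pd}$ and an estimator such that

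$$r(\mu)\le\kappa d+K\|\mu-\mu^m\|^2-\frac{c_0d^2}{d+\|\mu^m\|^2}\tag{10}$$

for every model $m$ and every $\mu\in\mathbb R^{pd}$. These classes are identifiable at level $S$ with error tending to zero as $d\to\infty$.

Theorems 3 and 5 establish the tradeoff stated after (5). Since $\Gamma(1,S)=\frac12[1-\log(1+1/S)]$, Theorems 2 and 5 also give the following.

*Corollary 6:* Let $M^*(d)$ be the largest size of a free class of $d$-dimensional models, with $n$ unrestricted. Then $M^*(d)\le e^{d/2}$ for every $d$, and

$$\lim_{d\to\infty}\frac{\log M^*(d)}d=\frac12.$$

The dimensions need not be equal. The Appendix deduces the next result from the construction for Theorem 5.

*Theorem 7:* For each $0<R<1/2$ there are constants $K$ and $d_0$ with the following property. If integers $d_1,\dots,d_M\ge d_0$ satisfy $\sum_m e^{-Rd_m}\le1$, then for some $n$ there is a class in $\mathbb R^n$ with these dimensions and an estimator satisfying (4). In particular, the class is free.

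The rest of this section proves Theorem 5. Each model repeats one coefficient vector in $L$ sections, using a different embedding in each. The sections already decoded supply an estimate of the coefficients, which is used to recognize the next embedding. We fit only as many sections as the signal strength permits, and then shrink the fit.

### B. Rate Allocation

For $s\ge0$ and $0\le t\le1$, define

$$F(s,t)=s(1-t)+\frac{st}{1+st},\qquad G(s,t)=\frac{s^2t}{1+st}.$$

Here $s$ will be the signal energy per parameter and $t$ the fraction of sections decoded. Then $F$ describes the loss per parameter, and $G$ governs the rate that the next section can carry. Both functions are nondecreasing in $s$, with $F$ strictly increasing. In $t$, the function $F$ is nonincreasing and $G$ is nondecreasing. Put

$$s_*(t)=\max\{s\in[0,S]:F(s,t)\le\kappa\}.$$

This is a nondecreasing function with $s_*(0)=\kappa$.

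*Lemma 8:* We have $\frac12\int_0^1G(s_*(t),t)\,dt=\Gamma(\kappa,S)$.

*Proof:* Differentiation shows that

$$\frac{\partial G}{\partial s}=1-\frac1{(1+st)^2}=-\frac1s\,\frac{\partial F}{\partial t}.$$

Integrate this function over the part of $(0,S]\times[0,1]$ where $F\le\kappa$. Integrating first in $s$ gives $\int_0^1G(s_*(t),t)\,dt$.

For fixed $s$, the region is an interval in $t$ on which $F$ falls from $\min\{s,\kappa\}$ to $s/(1+s)$. Integrating first in $t$ therefore gives twice the left side of (9). □

For an integer $L$ and a number $0<\gamma<1/6$, let $t_j=j/L$ and set

$$s_j=s_*(t_{j-1}),\qquad R_j=\frac{1-\gamma}{2L}\,G(s_j-3\gamma,\,t_{j-1}),\qquad j=1,\dots,L.\tag{11}$$

Thus $\kappa=s_1\le\dots\le s_L\le S$ and $R_1=0$. The integrand in Lemma 8 is bounded and monotone. We may therefore fix $L$ large, and then $\gamma$ small, so that $\sum_jR_j>R$. Strict monotonicity of $F$ gives

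$$\Delta=\kappa-\max\Big\{F(2S+1,1),\ \max_{1\le j\le L}F(s_j-\gamma,t_{j-1})\Big\}>0.\tag{12}$$

### B. The Models and the Estimator

Let $0<\eta<1$ be a small constant, to be fixed below, and let $N_j=\lfloor e^{R_jd}\rfloor$. There is an integer $q$, independent of $d$, for which we can find $qd\times d$ matrices $A_{j,v}$, $1\le v\le N_j$, with orthonormal columns and

$$\|A_{j,v}'A_{j,w}\|_{\rm op}\le\eta\qquad(v\ne w).\tag{13}$$

To see this, draw the matrices independently and uniformly. For fixed unit vectors $x,y$, the product $A_{j,v}x\cdot A_{j,w}y$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{qd}$. It exceeds $\eta/2$ with probability at most $e^{-qd\eta^2/8}$ [12, Lemma 2.2]. The operator norm is at most twice the maximum over $x,y$ in a $1/4$-net of at most $9^d$ points [13, Ch. 4]. Since $R_j\le S$, the probability that (13) fails is at most $Le^{2Sd}81^de^{-qd\eta^2/8}$. This is less than one for all $d$ once $q$ is large.

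Put $p=Lq$ and $n=pd$. Split each vector in $\mathbb R^n$ into $L$ sections of length $qd$, writing $Y=(Y_1,\dots,Y_L)$. For a word $u=(u_1,\dots,u_L)$ with $1\le u_j\le N_j$, form the $n\times d$ matrices

$$B_j(u)=j^{-1/2}\,(A_{1,u_1};\ \dots;\ A_{j,u_j};\ 0;\ \dots;\ 0),$$

where the blocks are stacked vertically. Each has orthonormal columns. The model indexed by $u$ is the column space of $B_L(u)$.

For different words $u$ and $w$, (13) gives $\|B_L(u)'B_L(w)\|_{\rm op}\le1-(1-\eta)/L<1$. The models are therefore distinct, and their number $\prod_jN_j$ is at least $e^{Rd}$ for large $d$.

The estimator is computed in three steps.

1) *Decoding.* Set $\hat u_1=1$. The vector $W_j=B_j(\hat u)'Y$ is determined by $\hat u_1,\dots,\hat u_j$. For $j=2,\dots,L$ in turn, let $\hat u_j$ maximize the score $W_{j-1}\cdot A_{j,v}'Y_j$ over $v$.

2) *Choice of depth.* Compute $\hat s=(\|Y\|^2-n)/d$. Let $J$ be the number of indices $j$ with $\hat s>s_j-2\gamma$.

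3) *Shrinkage.* Put $\hat\mu=0$ if $J=0$. Otherwise put

$$\hat\mu=\Big(1-\frac{d-2}{\|W_J\|^2}\Big)_+B_J(\hat u)\,W_J.$$

Since $s_1-2\gamma>1/2$, this estimator satisfies

$$\|\hat\mu\|\le\|Y\|,\qquad\text{and}\qquad\hat\mu=0\ \text{ whenever }\ \|Y\|^2-n\le d/2.\tag{14}$$

### C. Risk Analysis

We use one classical fact [14, Ch. 5]. If $W\sim N(x,I_d)$ with $d\ge3$, the James–Stein estimator has risk $d-(d-2)^2\,\mathbb E\|W\|^{-2}$, and its positive-part version does no worse. By Jensen's inequality, the latter has risk at most

$$d-\frac{(d-2)^2}{d+\|x\|^2}.\tag{15}$$

This saving tends to zero as the signal grows. We therefore need error probabilities that decay with the signal energy as well as with $d$.

*Proof of Theorem 5:* Constants implied by $O(\cdot)$ depend only on $\kappa,S,L,\gamma$. In particular, they do not depend on $\eta$ or $q$. The positive constants $c,C$ may also depend on $\eta$ and $q$, and may change from line to line. None depends on $d$, $m$, or $\mu$. We choose $\eta$ small and then $d_0$ large.

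Fix a model $m$ with word $u$, and abbreviate $B_j=B_j(u)$. Write $\mu=B_Lx+\nu$ with $\nu\perp m$, and put

$$s=\|x\|^2/d,\qquad D=d+\|x\|^2=d(1+s).$$

If $\|\nu\|^2>\eta^2D$, then (14) gives

$$r(\mu)\le2\,\mathbb E\|Y\|^2+2\|\mu\|^2=4\|\mu\|^2+2n\le C\|\nu\|^2.$$

This implies (10) for $K\ge C$ and $c_0\le1$. Assume from now on that $\|\nu\|^2\le\eta^2D$.

*Step 1: Typical noise.* The vectors $\zeta_j=A_{j,u_j}'Z_j$ are independent $N(0,I_d)$. Let $\mathcal A$ be the event that all of

$$\|Z\|^2-n,\qquad Z\cdot\mu,\qquad\zeta_j\cdot x,\qquad\zeta_i\cdot\zeta_j-d\,1_{\{i=j\}}\qquad(1\le i,j\le L)$$

have absolute value at most $\eta D$. We have $\|\mu\|^2\le2D$ and $n\le pD$. The Gaussian tail bound and Bernstein's inequality for subexponential variables [13, Ch. 2] thus give $\mathbb P(\mathcal A^c)\le Ce^{-cD}$.

The statistics computed along the true word are

$$V_j=B_j'Y=\sqrt{t_j}\,x+B_j'\nu+j^{-1/2}\sum_{i\le j}\zeta_i.$$

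On $\mathcal A$, expanding the products and using $\|\nu\|\le\eta\sqrt D$ yields

$$\|V_j\|^2=d(1+st_j)+O(\eta D),\qquad V_j\cdot x=\sqrt{t_j}\,sd+O(\eta D),\tag{16}$$

and also

$$|\hat s-s|\le4\eta(1+s).\tag{17}$$

*Step 2: Decoding.* Consider an index $j\ge2$ with $s\ge s_j-3\gamma$, and write $t=t_{j-1}$. Then $s>1/2$ and $t\ge1/L$, so

$$sd\ge D/3,\qquad d(1+st)\ge D/L,\qquad d\,G(s,t)\ge D/(9L).\tag{18}$$

If the earlier sections were decoded correctly, then $W_{j-1}=V_{j-1}$. On $\mathcal A$, the true index then has score

$$V_{j-1}\cdot\big(L^{-1/2}x+A_{j,u_j}'\nu_j+\zeta_j\big)=\sqrt{t/L}\;sd+O(\eta D).$$

By (13), an index $v\ne u_j$ has score

$$\|V_{j-1}\|\,g_{j,v}+O(\eta D),\qquad\text{where }\ g_{j,v}=\frac{A_{j,v}V_{j-1}\cdot Z_j}{\|V_{j-1}\|}.$$

The vector $V_{j-1}$ is independent of $Z_j$, so each $g_{j,v}$ is unconditionally standard normal. By (16) and (18), the index $v$ can match or beat the true index on $\mathcal A$ only if $g_{j,v}\ge(1-O(\eta))\sqrt{d\,G(s,t)/L}$. For small enough $\eta$, this implies

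$$g_{j,v}\ge\sqrt{(1-\gamma/2)\,d\,G(s,t)/L}.\tag{19}$$

By (11) and monotonicity, $R_j\le(1-\gamma)G(s,t)/(2L)$. The probability that (19) holds for some $v\ne u_j$ is therefore at most

$$N_j\exp\Big(-\frac{(1-\gamma/2)\,d\,G(s,t)}{2L}\Big)\le\exp\Big(-\frac{\gamma\,d\,G(s,t)}{4L}\Big)\le\exp\Big(-\frac{\gamma D}{36L^2}\Big).$$

Let $\mathcal G$ be the part of $\mathcal A$ on which (19) fails for all these $j$ and $v$. Then $\mathbb P(\mathcal G^c)\le Ce^{-cD}$. The first section has only one index, and the $s_j$ are nondecreasing. Induction on $j$ now shows that, on $\mathcal G$,

$$\hat u_j=u_j\qquad\text{whenever }\ s\ge s_j-3\gamma.\tag{20}$$

By (14), $\mathbb E\|\hat\mu-\mu\|^4\le CD^2$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\big[\|\hat\mu-\mu\|^2\,1_{\mathcal G^c}\big]\le CDe^{-cD}.\tag{21}$$

*Step 3: Moderate signals.* Require $4\eta(2S+2)\le\gamma$, and suppose that $s\le2S+1$. On $\mathcal G$, (17) gives $|\hat s-s|\le\gamma$. Every $j\le J$ then has $s>s_j-3\gamma$, so by (20) all sections used in the fit are correct.

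If $J\ge1$, (16) shows that the shrinkage factor is $\lambda=st_J/(1+st_J)+O(\eta+1/d)$. Hence

$$\|\hat\mu-\mu\|^2=\lambda^2\|V_J\|^2-2\lambda V_J\cdot B_J'\mu+\|\mu\|^2=d\,F(s,t_J)+O(\eta d+1).$$

The last expression is also the loss when $J=0$, because $F(s,0)=s$.

If $J<L$, then $\hat s\le s_{J+1}-2\gamma$, and so $s\le s_{J+1}-\gamma$. If $J=L$, we have $s\le2S+1$. In either case (12) gives $F(s,t_J)\le\kappa-\Delta$. Adding (21), we obtain for small $\eta$ and large $d$

$$r(\mu)\le\kappa d-\frac{\Delta d}2\le\kappa d-\frac{\Delta d^2}{2D}.$$

*Step 4: Strong signals.* Suppose that $s>2S+1$. On $\mathcal G$, (17) gives $\hat s\ge s-(1+s)/2>S$, so $J=L$. By (20), $\hat u=u$. Thus $\hat\mu$ agrees on $\mathcal G$ with the positive-part James–Stein estimator in the fixed model $m$. From (15) and (21),

$$r(\mu)\le\|\nu\|^2+d-\frac{(d-2)^2}D+CDe^{-cD}\le\|\nu\|^2+d-\frac{d^2}{2D}.$$

The last inequality holds for large $d$, uniformly in $D$, since $D^2e^{-cD}$ is bounded. This completes the proof of (10), with $c_0=\min\{1,\Delta\}/2$.

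Finally, let $\mu\sim N(0,SP_m)$. Then $\nu=0$, and $s\ge S-3\gamma$ with probability tending to one. By (20), $\hat u=u$ with probability tending to one, uniformly in $m$. □

## IV. An Example With Orthogonal Models

One might expect adaptation to be cheapest when the models are as far apart as possible. The next calculation shows otherwise. Its chi-square exponent is familiar from block thresholding [15], and its mechanism is the all-or-nothing behavior studied in [16]. We include it for comparison.

*Proposition 9:* Fix $\kappa\ge1$ and $R>\Gamma(\kappa,\kappa)=\frac12[\kappa-\log(1+\kappa)]$. For large $d$, no class of at least $e^{Rd}$ mutually orthogonal $d$-dimensional models admits the ratio $\kappa$.

*Proof:* Choose $s>\kappa$ and $R'$ with $\Gamma(s,s)<R'<R$. Let $U$ be uniform and $\mu\sim N(0,sP_U)$. The posterior weight $w_m$ is proportional to the likelihood ratio

$$\ell_m=(1+s)^{-d/2}\exp\Big(\frac{s\|P_mY\|^2}{2(1+s)}\Big).$$

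By the law of large numbers, $(\log\ell_U)/d\to\Gamma(s,s)$ in probability.

Given $U$, the variables $\ell_m1_{\{\ell_m\le e^{R'd}\}}$, $m\ne U$, are independent. By a change of measure, each has mean $\mathbb P(\ell_U\le e^{R'd})\to1$ and variance at most $e^{R'd}$. Chebyshev's inequality gives $\sum_{m\ne U}\ell_m\ge M/2$ with probability tending to one. Hence $w_U\to0$ in probability.

The Bayes estimator is $\tilde\mu=\frac s{1+s}\sum_mw_mP_mY$. By orthogonality and the Cauchy–Schwarz inequality, its Bayes risk is

$$sd-\mathbb E[\mu\cdot\tilde\mu]=sd-\frac s{1+s}\,\mathbb E[w_U\,\mu\cdot P_UY]=sd-o(d).$$

This exceeds $\kappa d$ for large $d$. □

The following table compares the limiting rates $(\log M)/d$ at three risk ratios.

| | $\kappa=1$ | $\kappa=1.5$ | $\kappa=2$ |
|---|---|---|---|
| Guaranteed by (1) for every class | 0 | 0.125 | 0.250 |
| Upper limit for orthogonal models | 0.153 | 0.292 | 0.451 |
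| Best classes identifiable at $S=10$ | 0.452 | 0.974 | 1.410 |
| Best classes identifiable at $S=100$ | 0.495 | 1.592 | 2.604 |

With orthogonal models, an estimator that cannot identify the model recovers almost none of the signal. A superposition class allows partial recovery, which keeps the risk below $\kappa d$ until the signal is strong enough for full identification.

## V. Summary

The entropy of a model index equals an area between two Bayes risk curves. A free class has at most half a nat of this area per parameter, and superposition classes use nearly all of it. The same comparison gives the exact rate $\Gamma(\kappa,S)$ when a positive remainder is allowed.

The converse bounds apply to any strengthening of (1), since they use the risk only on the models. The matching constructions use specially designed classes, and they multiply the squared bias by $K$. The largest rate at which the complexity term can be removed while keeping $K=1$ is at most $1/2$, but its value is not determined here.

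## Appendix

We prove Theorem 7. Choose $S$ with $\Gamma(1,S)>R$, and apply Theorem 5 with $\kappa=1$. All constants below depend only on $R$.

At most $e^{Rk}$ of the given dimensions equal any one value $k$. For each value $k$ that occurs, take the required number of models in a block $\mathbb R^{pk}$, together with the estimator $f_k$ of Section III. Let $\mathbb R^n$ be the orthogonal sum of these blocks, and denote block components by superscripts.

Put $T_k=\|Y^{(k)}\|^2-pk$, and call block $k$ *active* if $T_k>k/2$. By (14), $f_k$ vanishes when its block is inactive. The combined estimator applies $f_k$ in the active block with the largest $T_k$, if there is one, and is zero elsewhere.

Fix a model $m$ of dimension $d$. Let $a=\|\mu^{(d)}\|^2\ge\|\mu^m\|^2$ and $b=\|\mu\|^2-a$. Let $V$ be the largest $T_k$ among active blocks $k\ne d$, with $V=0$ if there are none. Let $\mathcal E$ be the event that a block other than $d$ is chosen. An active block has $\|Y^{(k)}\|^2\le(1+2p)T_k$, so (14) gives

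$$\|\hat\mu-\mu\|^2\le\|f_d(Y^{(d)})-\mu^{(d)}\|^2+2b+\Xi,\tag{22}$$

where

$$\Xi=a\,1_{\{d/2<T_d\le V\}}+2(1+2p)\,V\,1_{\mathcal E}.$$

To bound $V$, put $\epsilon=1/(8p)$ and $H_k=2[(1+\epsilon)\|Z^{(k)}\|^2-pk-k/4]$. For an active block $k\ne d$,

$$T_k\le2T_k-k/2\le2(1+1/\epsilon)\,b+H_k.$$

The variable $H_k$ is a sum of $pk$ independent copies of a fixed subexponential variable with negative mean. Hence $\mathbb Ee^{cH_k}\le e^{-c'k}$ for some $c,c'>0$. With $V_0=\max\{0,\max_kH_k\}$, we obtain

$$V\le Cb+V_0,\qquad\mathbb Ee^{cV_0}\le1+\sum_{k\ge1}e^{-c'k}\le C.\tag{23}$$

If $a\le2d$, then $\Xi\le CV$, and so $\mathbb E\,\Xi\le Cb+C$.

If $a>2d$, then $\Xi$ vanishes when $V<a/2\le T_d$. Therefore

$$\Xi\le CV\,1_{\{V\ge a/2\}}+Ca\,1_{\{T_d<a/2\}}.$$

By (23), the first term is at most $Cb+CV_0\,1_{\{V_0\ge a/4\}}$. Also,

$$T_d-a=2\mu^{(d)}\cdot Z^{(d)}+\|Z^{(d)}\|^2-pd,$$

so Gaussian and chi-square tail bounds give $\mathbb P(T_d<a/2)\le Ce^{-ca}$. Thus $\mathbb E\,\Xi\le Cb+Cae^{-ca}$.

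In both cases, after increasing $d_0$, we have $\mathbb E\,\Xi\le Cb+c_0d^2/(d+a)$. The last term is absorbed by the negative term in (10). Taking expectations in (22) gives

$$r(\mu)\le d+K\|\mu^{(d)}-\mu^m\|^2+Cb\le d+\max\{K,C\}\,\|\mu-\mu^m\|^2.$$

Since $m$ was arbitrary, this proves (4). □
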